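# Limiting Non-Myopic Influence in Community Sensing with Pairwise Reputations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Influence limiters bound the immediate effect of each false report, but not the loss in the final map. We bound that loss for Gaussian process maps built from mobile sensors, with a fresh field and one trusted measurement in each of $T$ periods. Sensor locations must be fixed before the field of a period is drawn. Malicious sensors may form any majority, collude, and report arbitrary values.

Let $h$ count the honest sensors, including the trusted one, and let $n$ be the size of the crowd. For a fixed noise level, we give a polynomial-time reputation system whose expected total squared error on the trusted measurements exceeds that of the honest-only map by $\tilde O(h\sqrt T)$. If the honest sensors' noise is hidden from the attackers, the excess is $h^3\,\mathrm{polylog}(nT)$. If honest reports are visible, no polynomial-time system improves the exponent of $T$, assuming that learning parity with noise is hard.

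**Keywords:** Reputation Systems; Community Sensing; Online Learning; Gaussian Processes

## 1. INTRODUCTION

A center that maps air pollution has many reports from private sensors and very few measurements of its own. Ideally, its map would be as good as the one it could draw if it knew which private sensors were honest.

Radanovic and Faltings [11] use this benchmark in their experiments, where mobile sensors feed a Gaussian process (GP) model. Their theorems about the Community Sensing Influence Limiter (CSIL) concern the *myopic* impact of a report, which is the change in score when the report arrives. Like Resnick and Sami [12], they exclude attacks that reduce the value of other sensors' reports. We show that a single miscalibrated sensor can give CSIL linear regret against the honest-only map.

Removing the restriction is a computational problem. Averaging over all $2^n$ candidate honest sets gives small regret. One cannot simply learn a fixed weight for each sensor instead, because the correct weight changes with the positions of the other honest sensors.

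Our solution, the *Pairwise Influence Limiter* (PIL), gives reputations to pairs of sensors. The squared error of a linear forecast is a weighted sum of products of two reports, and no attacker can alter the product of two honest reports. A semidefinite program selects a forecast whose error the pairs can underwrite with their reputations.

For a known GP model with fixed noise level, independent periods, and locations fixed before each period, the regret in squared error depends on $T$ as follows.

| | Honest reports visible | Honest reports sealed |
|---|---|---|
| Exponential time (standard) | polylogarithmic | polylogarithmic |
| Polynomial time (this paper) | $\tilde O(\sqrt T)$; exponent optimal if noisy parity is hard | polylogarithmic |

Our upper bounds grow only polylogarithmically with the number of malicious sensors. Versions of them hold for the logarithmic score and, against the best linear forecast from honest reports, for bounded non-Gaussian fields and unknown covariances.

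The lower bound matters for real-time publication. A map updated after every report normally discloses that report, which puts the center in the left column.

## 2. PRELIMINARIES

### 2.1 Sensors

The crowd sensors are $1,\dots,n$, and sensor $0$ is trusted. Period $t$ starts with a *layout*, which gives the location of every sensor. Let $\mathcal F_t$ contain this layout and all earlier periods, and write $\mathbb E_t,\Pr_t$ for conditioning on it.

The reports then form a vector $z=(z_0,\dots,z_n)\in[-1,1]^{n+1}$. The center forecasts $z_0$ after seeing the other coordinates. We usually omit the index $t$. Section 5 treats unbounded reports.

A nonempty set $H$ of crowd sensors is honest. The center knows neither $H$ nor its size. Put $\bar H=H\cup\{0\}$ and $h=|\bar H|$.

**Strategy space.** Reports from outside $\bar H$ are arbitrary. They may depend on the field, the honest reports, the trusted report and the center's state.

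### 2.2 Pollution Model

The model supplies a symmetric $\mathcal F_t$-measurable matrix $K$, whose entry $K_{ij}\in[-1,1]$ predicts $z_iz_j$. Only its error on honest pairs matters:

$$\mathcal E=\sum_{t=1}^T\sum_{i,j\in\bar H}\mathbb E\big(\mathbb E_t[z_iz_j]-K_{ij}\big)^2 .$$

A correct model has $\mathcal E=0$ when each period's field and noise are independent of $\mathcal F_t$. This is why locations must be fixed in advance: a layout chosen after seeing the field could change the conditional moments.

### 2.3 Evaluating Maps

A forecast has a mean $\mu$ and a precision $1\le\tau\le\bar\tau$. Its loss is $\tau(z_0-\mu)^2-\ln\tau$. The choice $\bar\tau=1$ gives squared error. The choice $\bar\tau=\infty$ gives, up to an additive constant, twice the logarithmic loss of $\mathcal N(\mu,1/\tau)$.

We encode a *linear forecast* by a vector $u$ with $u_0=\sqrt\tau$ and $\mu=-\sum_{s\ge1}u_sz_s/u_0$. Its loss is

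$$\ell(u)=(u^\top z)^2-\ln u_0^2 .$$

To draw a map, the center forecasts at each location as if the trusted sensor were there. If the trusted location is uniform and independent of everything else, the expected loss is the average over the map.

### 2.4 Non-Myopic Impact

Fix an integer $A\ge2$. An *honest benchmark* is any sequence of $\mathcal F_t$-measurable linear forecasts $v_t$ supported on $\bar H$ with $\|v_t\|^2\le A$. It may change arbitrarily between periods. The regret of the center's forecasts $u_t$ is

$$R=\mathbb E\sum_{t=1}^T\big(\ell(u_t)-\ell(v_t)\big).$$

This includes direct damage, indirect damage and discarded information. For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Frobenius inner product and norm.

## 3. RELATED WORK

Treating reputation as wealth that is staked on reports is due to Resnick and Sami [12], who also studied its information cost [13]. Christiano [6] uses semidefinite methods to compete with any fixed set of honest users. His payoffs come from individual pairwise interactions, whereas our benchmark is a changing function of the entire honest set.

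Zhang, Yuan and Zhu [15] prove error bounds for GP regression when fewer than a quarter of the agents are Byzantine. Mishra et al. [9] obtain secure estimates by searching over sensor subsets. Chen et al. [5] compete with an oracle Kalman smoother when a random minority of time steps is corrupted. We know of no earlier polynomial-time method with vanishing average regret against the honest-only GP map for mobile sensors and a malicious majority.

Several of our ingredients have precedents. Insuring a decision through bets with a forecaster appears in Zhao and Ermon [16]. Correcting forecasts and then acting on them underlies [7, 10, 14]. Replacing $uu^\top$ by a positive semidefinite matrix is the standard relaxation. Private noise plays a role similar to the restricted eigenvalue condition in sparse regression [1]. Converting noisy bits to Gaussians is a common step in average-case reductions [3].

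### 3.1 Current Approach

CSIL accepts a report with probability $\rho/(1+\rho)$, where $\rho$ is the sender's reputation. It then multiplies $\rho$ by $1+\mathit{score}/2$, where the score is the normalized improvement that the report offered on arrival. Random arrival order does not make this sufficient.

**Proposition 1.** *With one honest sensor, one other sensor and uniformly random arrival order, CSIL can have regret at least $(1/16-o(1))T$ in squared error.*

*Proof.* Let the field be a fresh fair sign $x$ in each period. The honest sensor reports $x$ and the other reports $x/2$. The model averages the accepted reports and outputs $0$ if there are none. Scores are reductions in squared error divided by $4$.

The second sensor scores $3/16$ when it arrives first, and at least $-1/64$ otherwise. Since $(1+3/32)(1-1/128)>1$, its reputation tends to infinity almost surely. Whenever it is accepted, the final squared error is at least $1/16$. The honest-only error is zero. □

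### 3.2 Averaging over Subsets

One can treat each subset's forecast, clipped to $[-1,1]$, as an expert. Squared error is exp-concave, so exponential weights with a prior uniform over sizes has regret $O(h\ln 2n)$ [4, Chapter 3]. This takes $2^n$ model evaluations per period. Theorem 6 shows, under a standard hardness assumption, that no efficient method matches this rate.

## 4. PAIRWISE INFLUENCE LIMITER

PIL keeps a reputation $\rho_{ij}$ for every ordered pair $0\le i,j\le n$, and a reputation $\rho_s$ for every crowd sensor. There are $N=(n+1)^2+n$ accounts. Set

$$r=\frac1{NT},\qquad \theta=\frac r{128A^2T},\qquad L=\ln\frac{6AT}{r},\qquad \Gamma=64h^2L+\mathcal E .$$

A *plan* is a tuple $X=(U,M^1,\dots,M^n)$ of positive semidefinite matrices indexed by $\{0,\dots,n\}$. Row $0$ of each $M^s$ must vanish, and

$$1\le U_{00}\le\bar\tau,\qquad \operatorname{tr}\Lambda\le A,\qquad\text{where }\Lambda=U+\sum_sM^s .$$

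The *stake* of sensor $s$ is $\kappa_s=M^s_{ss}/A\in[0,1]$. A plan is *affordable* if $\kappa_s\le\rho_s/2$ for all $s$. For premiums $p_{ij}\in[-2,2]$, define

$$Q_p(X)=\langle K+p,\Lambda\rangle-\ln U_{00}-\sum_s\kappa_s,\qquad 
\Phi(X)=\max_p\Big[Q_p(X)-\frac1{64}\sum_{i,j}\rho_{ij}p_{ij}^2\Big].$$

The maximizing $p_{ij}$ is $32\Lambda_{ij}/\rho_{ij}$, clipped to $[-2,2]$.

> **Algorithm 1: Pairwise Influence Limiter**
>
> Set every reputation to $r$. In each period:
>
> 1. Find an affordable plan $X$ minimizing $\Phi$ to within $\theta/(2T)$. Let $p$ be its maximizing premiums.
> 2. Receive the crowd reports and publish the linear forecast $u=U\mathbf e_0/\sqrt{U_{00}}$.
> 3. Receive $z_0$ and compute the gains
> $$G_{ij}=\Lambda_{ij}(K_{ij}+p_{ij}-z_iz_j),\qquad G_s=\tfrac12z^\top M^sz-\kappa_s .$$
> 4. Add each gain to its account and round up to a multiple of $r$.

In effect, a pair insures the center against the product of its two reports. A pair with little reputation charges a high premium, so the center avoids it unless it is useful. An honest pair earns its premium on average, whatever other sensors report. The single-sensor accounts reward reports that cannot be predicted from the others, and are needed only for Theorem 4.

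### 4.1 Theoretical Analysis

Throughout, $X$ and $p$ are the choices of step 1, and $Q=Q_p$. They are $\mathcal F_t$-measurable.

**Theorem 1.** *(Complexity) One forecast and update take time polynomial in $n$, $\ln(AT)$ and the bit length of the period's input.*

*Proof.* By Theorem 2 below, reputations are multiples of $r$ in $[r,6AT]$. The affordable plans form a bounded set defined by linear matrix inequalities. Consider the diagonal plan with all crowd diagonal entries $r/4$ and $U_{00}=\min(\bar\tau,3/2)$. Within its affine hull, the set contains a ball of radius $r/\mathrm{poly}(n)$ around this plan. The function $\Phi$ is convex and $\mathrm{poly}(n)$-Lipschitz. The ellipsoid method therefore carries out step 1 in the stated time [8]. □

Call $s$ *saturated* if $\kappa_s>\rho_s/4$.

**Lemma 1.** *If a plan $X'$ has $\kappa'_s\le\kappa_s$ for every saturated $s$, then $Q(X)\le Q(X')+1/T$.*

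*Proof.* The plan $X_\theta=(1-\theta)X+\theta X'$ is affordable because $\theta\le r/4$. The derivative of $\lambda\mapsto\max_{|p|\le2}(p\lambda-\rho p^2/64)$ is the maximizing $p$, which is $(32/r)$-Lipschitz in $\lambda$ when $\rho\ge r$. Since $Q$ is convex and $\|\Lambda'-\Lambda\|\le2A$,

$$-\frac\theta{2T}\le\Phi(X_\theta)-\Phi(X)\le\theta\big(Q(X')-Q(X)\big)+\frac{64A^2\theta^2}{r}.$$

Divide by $\theta$. □

Put $V=U-uu^\top$ and $D=V+\sum_sM^s=\Lambda-uu^\top$. By the Schur complement, both are positive semidefinite with row $0$ equal to zero.

**Theorem 2.** *(Limited Damage) For every sequence of reports, each period satisfies*

$$\ell(u)+\sum_{i,j}G_{ij}+\sum_sG_s\le Q(X)-\tfrac12z^\top Dz .\tag{1}$$

*All reputations stay in $[r,6AT]$, and any set of accounts has total gain at least $-1$ over the $T$ periods.*

*Proof.* By substitution, the left side of (1) equals $Q(X)-z^\top Vz-\frac12\sum_sz^\top M^sz$. This gives (1).

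Let $\xi_{ij}=z_iz_j-K_{ij}\in[-2,2]$. Then

$$G_{ij}=\Lambda_{ij}(p_{ij}-\xi_{ij})\ge\frac{\rho_{ij}}{32}\,p_{ij}(p_{ij}-\xi_{ij})\ge-\frac{\rho_{ij}}{32}.\tag{2}$$

The first inequality is an equality unless $p_{ij}$ is clipped. In that case $p_{ij}(p_{ij}-\xi_{ij})\ge0$ and $\Lambda_{ij}/p_{ij}\ge\rho_{ij}/32$. Also $G_s\ge-\rho_s/2$. By induction, reputations remain positive, and hence at least $r$ after rounding.

Rounding adds at most $Tr=1/N$ to an account in total. Each account therefore has total gain at least $-1/N$.

Lemma 1 with $X'=(\mathbf e_0\mathbf e_0^\top,0,\dots,0)$ gives $Q(X)\le3+1/T$, and $\ell(u)\ge-\ln A$. By (1), total reputation rises by at most $3+\ln A+2/T$ per period. It starts at $1/T$, so it never exceeds $6AT$. □

Since reputations are bounded, honest pairs cannot keep charging high premiums. Define $q_{ij}=K_{ij}+p_{ij}-\mathbb E_t[z_iz_j]$ for $i,j\in\bar H$, and $q_{ij}=0$ otherwise.

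**Lemma 2.** $\sum_t\mathbb E\|q\|^2\le\Gamma$.

*Proof.* Fix $i,j\in\bar H$ and drop the indices. Use (2), $|p-\xi|\le4$, and $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$. The increase in $\ln\rho$ is at least

$$\frac{p(p-\xi)}{32}-\frac{p^2}{64}=\frac{p^2-2p\xi}{64}.$$

Its conditional mean is $(q^2-(\mathbb E_t\xi)^2)/64$. The total increase is at most $L$. Sum over periods and the $h^2$ pairs. □

**Theorem 3.** *(Bounded Regret) For every attack and every honest benchmark,*

$$R\le2+2A\sqrt{T\,\Gamma}.$$

*In particular, $R=O\big(Ah\sqrt{T\ln(AnT)}\big)$ when $\mathcal E=0$.*

*Proof.* Let $X^v=(vv^\top,0,\dots,0)$. We have

$$\mathbb E_t\ell(v)=Q(X^v)-\langle vv^\top,q\rangle,\qquad \mathbb E_t\sum_{i,j\in\bar H}G_{ij}=\langle\Lambda,q\rangle .$$

Sum (1) over periods, and bound the total gain of all remaining accounts below by $-1$. This gives $R\le1+\sum_t\mathbb ER_t$, where

$$R_t=Q(X)-Q(X^v)+\langle vv^\top-\Lambda,q\rangle-\tfrac12\mathbb E_t[z^\top Dz].\tag{3}$$

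By Lemma 1,

$$R_t\le1/T+2A\|q\|.\tag{4}$$

Apply Cauchy–Schwarz and Lemma 2. □

To obtain a faster rate, we need a bound on $R_t$ that is quadratic in $q$. Call the honest reports *private* if, for every period, every $s\in H$ and every $\mathcal F_t$-measurable $w$ with $w_0=0$ and $w_s=1$,

$$\Pr\nolimits_t\big(|w^\top z|\ge4/\sqrt A\big)\ge\tfrac12 .$$

That is, no linear combination of the other crowd reports predicts an honest report too closely.

**Theorem 4.** *(Logarithmic Regret) If the honest reports are private, then $R\le4A^2h\,\Gamma$ for every honest benchmark. In particular, $R=O\big(A^2h^3\ln(AnT)\big)$ when $\mathcal E=0$.*

*Proof.* Let $M\succeq0$ be $\mathcal F_t$-measurable with zero row $0$, and let $s\in H$. If $M_{ss}>0$, Cauchy–Schwarz gives $z^\top Mz\ge M_{ss}(w^\top z)^2$ for $w=M\mathbf e_s/M_{ss}$. Hence, in all cases,

$$\Pr\nolimits_t\big(z^\top Mz\ge16M_{ss}/A\big)\ge\tfrac12 .\tag{5}$$

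*Step 1: honest sensors are rarely saturated.* Let $s\in H$ and $f=\kappa_s/\rho_s\in[0,1/2]$. We always have $G_s\ge-\kappa_s$, and by (5), $G_s\ge7\kappa_s$ with conditional probability at least $1/2$. The conditional expected increase in $\ln\rho_s$ is thus at least

$$\tfrac12\ln\big((1-f)(1+7f)\big).$$

This is nonnegative, and is at least $\frac12\ln2$ when $f>1/4$. The total increase is at most $L$. So the expected number of periods with a saturated honest sensor is at most $3hL$. In those periods, (4) gives $R_t\le1/T+1+A^2\|q\|^2$.

*Step 2: a better comparison plan.* Suppose no honest sensor is saturated. Put

$$(\alpha,\beta)=\frac{(u_0,v_0)}{\sqrt{u_0^2+v_0^2}},\qquad c=\beta^2-\alpha^2,\qquad m=\frac{\alpha u+\beta v}{\sqrt2},\qquad \delta=\frac{\alpha v-\beta u}{\sqrt2}.$$

Then $\delta_0=0$ and $2\alpha\beta=\sqrt{1-c^2}$. Also $mm^\top+\delta\delta^\top=(uu^\top+vv^\top)/2$, so $\|m\|^2+\|\delta\|^2\le A$.

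Choose $s\in H$ maximizing $|\delta_s|$. Define $X'$ by taking $U'=mm^\top+V/2$, halving every $M^j$, and then adding $\delta\delta^\top$ to the matrix of sensor $s$. It is a plan, since $\Lambda'=(\Lambda+vv^\top)/2$ and $U'_{00}=(u_0^2+v_0^2)/2$. Moreover,

$$Q(X')=\tfrac12\big(Q(X)+Q(X^v)\big)+\tfrac12\ln(1-c^2)-\delta_s^2/A .$$

Only the stake of $s$ can have increased, so Lemma 1 gives

$$Q(X)-Q(X^v)\le2/T-c^2-2\delta_s^2/A.\tag{6}$$

*Step 3: the remaining terms of (3).* We have

$$vv^\top-uu^\top=2c\,(mm^\top-\delta\delta^\top)+4\alpha\beta\,(m\delta^\top+\delta m^\top).$$

Since $q$ is supported on $\bar H\times\bar H$,

$$\langle vv^\top-uu^\top,q\rangle\le\big(2A|c|+4\sqrt{Ah}\,|\delta_s|\big)\|q\|.\tag{7}$$

Let $\Delta=\sum_{j\in H}D_{jj}\le A$. By (5), $\mathbb E_t[z^\top Dz]\ge8\Delta/(Ah)$. Using $x-a\le x^2/(4a)$ for $a>0$,

$$-\langle D,q\rangle-\tfrac12\mathbb E_t[z^\top Dz]\le\Delta\Big(\|q\|-\frac4{Ah}\Big)\le\frac{A^2h}{16}\|q\|^2.\tag{8}$$

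Add (6), (7) and (8), and maximize over $c$ and $\delta_s$. As $h\ge2$,

$$R_t\le2/T+(1+2h+h/16)A^2\|q\|^2\le2/T+3A^2h\|q\|^2 .$$

With Step 1 and Lemma 2, $R\le3+3hL+3A^2h\Gamma\le4A^2h\Gamma$. □

Neither theorem needs $K$ to be positive semidefinite. Each pair can therefore learn its own entry, and attackers cannot alter the training data of honest pairs.

**Corollary 1.** *(Unknown Model) Suppose there are $J$ locations and that, for each $i,j\in\bar H$, $\mathbb E_t[z_iz_j]$ is a fixed unknown function of the two sensors' locations. Let $K_{ij}$ be the average of their earlier products at the same two locations, or $0$ if there are none. Then Theorems 3 and 4 apply with $\mathcal E\le h^2J^2(2+\ln T)$.*

*Proof.* Fix a pair of sensors and a pair of locations. The first visit contributes at most $1$. At visit $k+1$, the error is an average of $k$ martingale differences of variance at most $1$, so the expected contribution is at most $1/k$. Differences for visits that never occur are taken to be zero. Sum over $k<T$. □

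## 5. GAUSSIAN PROCESS MAPS

### 5.1 Pollution Model

Given $\mathcal F_t$, let the field be a centered GP with a known kernel. The trusted report $Z_0$ is the field value at its location. An honest report $Z_s$ is the local field value plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$ known. All model variances, including noise, are at most $1$.

The benchmark is the posterior of $Z_0$ given the honest reports. Reports are *sealed* if, given $\mathcal F_t$, the honest noise is independent of the field and the malicious reports jointly. The attackers may still know the entire field.

### 5.2 Theoretical Bound

**Theorem 5.** *(Honest-Only Posterior) In this model, PIL with scaled and clipped reports has regret*

$$O\big(h\,\sigma^{-2}\sqrt T\,\ln^{5/2}(2nT/\sigma)\big)$$

*in squared error against arbitrary malicious reports. If reports are sealed, the regret is*

$$O\big(h^3\sigma^{-4}\ln^4(2nT/\sigma)\big).$$

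*Both bounds hold for logarithmic loss if the benchmark's predictive variances are at least $\sigma^2$.*

*Proof.* Let $B$ be the least positive integer for which $A=\lceil64B^2/\sigma^2\rceil$ satisfies

$$e^{-B^2/4}\le\eta:=\frac1{AT(n+1)}.$$

Then $B^2=O(\ln(2nT/\sigma))$. Let $z_i$ be $Z_i/B$ clipped to $[-1,1]$, and let $K$ be the model covariance divided by $B^2$.

For $i\in\bar H$, we have $\mathbb E_t(|Z_i|-B)_+^2\le e^{-B^2/2}$. So clipping moves $z_i$ by at most $\eta$ in $L^2$, and $\mathcal E\le4\eta^2h^2T\le1$. If $\|u\|^2\le A$, undoing the clipping on any coordinates in $\bar H$ changes $\mathbb E_t\ell(u)$ by at most $3A(n+1)\eta=3/T$. Clipping therefore changes the scaled regret by at most $6$.

Write the honest posterior as $\mathcal N(a^\top Z_H,\nu)$. Noise alone contributes $\sigma^2\|a\|^2$ to its error, so $\sigma^2\|a\|^2\le\nu\le1$. Take $v=(1,-a)$ for squared error, and $v=B(1,-a)/\sqrt\nu$ for logarithmic loss. In both cases $v_0\ge1$ and $\|v\|^2\le A$.

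Now suppose reports are sealed, $s\in H$ and $w_s=1$. Condition on the field and all other reports. With $z_s$ unclipped, $w^\top z$ is Gaussian with standard deviation $\sigma/B\ge8/\sqrt A$. It lies within $4/\sqrt A$ of zero with probability at most $1/\sqrt{2\pi}<0.4$. The event that $z_s$ is clipped has $\Pr_t$-probability below $0.1$. So the reports are private.

Apply Theorems 3 and 4, multiplying squared errors by $B^2$ to restore the units. □

### 5.3 The Cost of Visible Reports

We use the decisional *learning parity with noise* (LPN) assumption [2]. Let $b\in\{0,1\}^d$ be uniform. A sample is $(\epsilon,y)$, where $\epsilon\in\{\pm1\}^d$ is uniform and $y$ is $\prod_k\epsilon_k^{b_k}$, flipped independently with probability $1/4$. The assumption is that no randomized polynomial-time algorithm distinguishes such samples from uniform ones with advantage $1/2$ for all large $d$.

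A polynomial-time center reads polynomially many bits of each report. The sampling below can be done to that precision with negligible error.

**Theorem 6.** *(Optimal Exponent) Assume LPN. Fix any center running in time polynomial in $n$ and $T$, and any polynomial $T=T(n)\ge n$. For infinitely many $n$, there is an instance of Section 5.1 with $\sigma^2=1/(24n^2)$ on which its regret in squared error exceeds*

$$\frac{\sqrt T}{2000\,n}.$$

*The layouts are independent and identically distributed. The attackers are a minority and see only the current layout and honest reports. Consequently, no such center guarantees regret $\mathrm{poly}(n,1/\sigma)\,T^{1/2-\varepsilon}$ for any fixed $\varepsilon>0$.*

*Proof.* Let $n=2d+1$. We work with all variances doubled, so the target is $\sqrt T/(1000n)$.

*The field.* The locations are $o$, $\star$, and $(k,\pm)$ for $1\le k\le d$. For independent standard normals $S_0,\dots,S_d,\zeta$, put

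$$W_o=S_0,\qquad W_{k,\pm}=S_k\mp S_{k-1},\qquad W_\star=S_d+\zeta .$$

Let $\lambda_k=k/(2n^2)$. Obtain $C$ from the covariance of $W$ by changing the entry between $(k,+)$ and $(k,-)$ from $0$ to $-2\lambda_k$.

For a vector $f$, write $F_0^+=f_o$, $F_k^\pm=f_{k,+}\pm f_{k,-}$ and $F_{d+1}^-=-f_\star$. Expanding, and using $\lambda_{d+1}\le1$, gives

$$f^\top Cf\ge\sum_{k=0}^d\Big[(F_k^+-F_{k+1}^-)^2-\lambda_k(F_k^+)^2+\lambda_{k+1}(F_{k+1}^-)^2\Big].$$

Each bracket is a quadratic form in two variables. Its trace lies in $[2,3]$, and its determinant is $\lambda_{k+1}-\lambda_k-\lambda_k\lambda_{k+1}\ge1/(4n^2)$. The squares of the $F$'s sum to at least $\|f\|^2$, so $C\succeq I/(12n^2)$. Subtracting the noise variance $1/(12n^2)$ from the diagonal, except at $\star$, thus leaves a valid kernel.

*The sensors.* The trusted sensor is at $\star$, and one honest sensor is at $o$. For each $k$, a static sensor is at $(k,+)$ and a mobile sensor is at $(k,\epsilon_k)$, with fresh uniform signs in each period. The mobile sensor is honest if $b_k=1$, and the static one is honest otherwise.

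The modified entries of $C$ never involve two honest sensors. So the honest and trusted reports have exactly the law of the corresponding $W$'s. The honest reports determine $S=(S_0,\dots,S_d)$, and their posterior mean is $S_d$.

*The attack.* Put $\chi_0=1$, $\chi_k=\epsilon_k^{b_k}\chi_{k-1}$ and $\gamma^2=1/(10n\sqrt T)$. The attackers compute $S$, draw $g\in\{\pm1\}$ with probability proportional to $\exp(g\gamma\chi^\top S)$, and set $\tilde S=S-g\gamma\chi$. An attacker at $(k,\pm)$ reports $\tilde S_k\mp\tilde S_{k-1}$.

By the recursion for $\chi$, the honest reports at $(k,\pm)$ have this same form. Thus all reports are given by

$$Z_o=\tilde S_0+g\gamma,\qquad Z_{k,\pm}=\tilde S_k\mp\tilde S_{k-1},\qquad Z_\star=\tilde S_d+g\gamma\chi_d+\zeta.\tag{9}$$

Since $\zeta$ is independent of $S$ and the center's forecast $\mu$, the regret is $\sum_t\mathbb E(\mu-S_d)^2$.

Suppose this is at most $\gamma^2T/100=\sqrt T/(1000n)$ for all $b$ and all large $d$. The guess $\hat\chi=\operatorname{sign}\big(g(\mu-\tilde S_d)\big)$ equals $\chi_d$ whenever $|\mu-S_d|<\gamma$. By Markov's inequality, with probability at least $0.9$ it is wrong in at most $T/10$ periods.

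*A nearby distribution.* Consider (9) with $\tilde S$ standard normal and $g$ an independent fair sign. The conditional law of $g$ given $S$ is unchanged. Relative to the real process, one period has likelihood ratio $e^{-x/2}\cosh(\gamma\chi^\top S)$, where $x=\gamma^2(d+1)$. Its second moment is $\cosh x\le e^{x^2/2}$. Since $Tx^2\le1/100$, the two $T$-period processes are within total variation distance

$$\tfrac12\sqrt{e^{1/200}-1}<0.04 .$$

*Simulation.* Given a sample $(\epsilon,y)$, use $\epsilon$ as the layout and draw $\tilde S$ and $g$ as in the nearby distribution. This produces the crowd reports in (9) without knowledge of $b$. Run the center and compute $\hat\chi$.

Next draw $\omega$ as the absolute value of an $\mathcal N(\gamma,1)$ variable. Let $y'=y$ with probability $\frac12+\min(\tanh(\gamma\omega),\frac12)$, and $y'=-y$ otherwise. Give the center the trusted report $\tilde S_d+gy'\omega$.

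For LPN samples, $\mathbb E[y'\mid\epsilon,\omega]=\chi_d\tanh(\gamma\omega)$ whenever $\gamma\omega\le1/2$. This is exactly the conditional mean of the sign of an $\mathcal N(\gamma\chi_d,1)$ variable of magnitude $\omega$. By a fourth-moment bound, $\gamma\omega>1/2$ occurs in some period with probability $O(T\gamma^4)=o(1)$. The simulation is therefore within $o(1)$ of the nearby distribution. With probability at least $0.86-o(1)$, it has $\sum_t\hat\chi\chi_d\ge0.8T$.

*The test.* Accept if $\sum_t\hat\chi y\ge T/5$. Each guess is made before that period's $y$ is used. For LPN samples, $\sum_t\hat\chi(y-\chi_d/2)$ is a martingale with variance at most $T$, so the test accepts with probability at least $0.86-o(1)$. For uniform samples, $\sum_t\hat\chi y$ is such a martingale, so the test accepts with probability $o(1)$. This contradicts LPN. □

The exponent is also optimal at a constant noise level. Replace each crowd sensor by $12n^2$ co-located sensors with noise variance $1$. An honest group's mean has the original law, and its deviations from the mean are independent noise. The attackers and the simulation can both generate such deviations. The same proof then applies, after constant rescaling, with $O(n^3)$ sensors.

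## 6. CONCLUSION

For GP maps with independent periods and locations fixed in advance, a reputation system need not assume myopic attackers. PIL asymptotically matches the honest-only map in polynomial time, with regret polylogarithmic in the number of attackers. Under LPN, sealing reports until the end of a period changes the best efficient dependence on $T$ from a square root to a polylogarithm.

Unlike CSIL, PIL uses the model's second moments, and its guarantees cover squared and logarithmic loss rather than every bounded score. They hold in expectation and concern the locations that the trusted sensor samples. We have not determined the optimal dependence on $h$, or whether attackers who choose their locations after seeing the field can be handled efficiently.

## REFERENCES

[1] P. Bickel, Y. Ritov, and A. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics*, 2009.

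[2] A. Blum, M. Furst, M. Kearns, and R. Lipton. Cryptographic primitives based on hard learning problems. In *CRYPTO*, 1993.

[3] M. Brennan, G. Bresler, and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. In *COLT*, 2018.

[4] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[5] S. Chen, F. Koehler, A. Moitra, and M. Yau. Kalman filtering with adversarial corruptions. arXiv:2111.06395, 2021.

[6] P. Christiano. Provably manipulation-resistant reputation systems. In *COLT*, 2016.

[7] D. Foster and S. Hart. "Calibeating": Beating forecasters at their own game. arXiv:2209.04892, 2022.

[8] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[9] S. Mishra, Y. Shoukry, N. Karamchandani, S. Diggavi, and P. Tabuada. Secure state estimation against sensor attacks in the presence of noise. arXiv:1510.02462, 2015.

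[10] G. Noarov, R. Ramalingam, A. Roth, and S. Xie. High-dimensional prediction for sequential decision making. arXiv:2310.17651, 2023.

[11] G. Radanovic and B. Faltings. Limiting the influence of low quality information in community sensing. In *AAMAS*, 2016.

[12] P. Resnick and R. Sami. The influence limiter: Provably manipulation-resistant recommender systems. In *RecSys*, 2007.

[13] P. Resnick and R. Sami. The information cost of manipulation-resistance in recommender systems. In *RecSys*, 2008.

[14] V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. In *AISTATS*, 2005.

[15] X. Zhang, Z. Yuan, and M. Zhu. Byzantine-resilient federated online learning for Gaussian process regression. arXiv:2507.14021, 2025.

[16] S. Zhao and S. Ermon. Right decisions from wrong predictions: A mechanism design alternative to individual calibration. In *AISTATS*, 2021.
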